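# Norm-Bounded Recurrent Networks Collapse on Long Normalized Price Windows: Sharp Rates and Phase Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for recurrent neural networks (RNNs) on price data combine two devices: min-max normalization of each input window, and bounds on the weight norms. We show that the two conflict. In a stationary Gaussian vector autoregression with Brownian-bridge highs and lows, fix norm bounds that admit the base-rate forecast, and allow any width. As the window length $\tau$ grows, the cross-entropy advantage of the best ReLU RNN over that forecast tends to zero, however predictable the next price direction is. We determine the rate. For predictable returns without drift, it is $\tau^{-\min\{1/2,\ \log(1/\rho)/\log(B_W/\rho)\}}$ for $B_W\ge1$, up to explicit logarithms, and $\tau^{-1/2}$ for $B_W<1$. Here $B_W$ bounds the recurrent spectral norm and $\rho$ is the decay rate of predictability. With drift, provided an explicit covariance is nonzero, the rate is $\tau^{-1}$, $\tau^{-1/2}$ or $\log B_W/\log\tau$ according as $B_W<1$, $B_W=1$ or $B_W>1$. In the last case we find the exact constant, which is attained by a network that reads one old normalized close. With drift and predictable returns, cross-entropy minimizers become constant classifiers, although the same class contains asymptotically Bayes-optimal ones.

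## 1 Introduction

Predicting the direction of the next price move from open-high-low-close (OHLC) data is a standard use of RNNs in finance. Anonymous (2027) gave a risk analysis of this task in a tractable model, VAR-BB. Returns follow a vector autoregression of order $p$, highs and lows come from Brownian bridges, and the network reads a min-max normalized window of length $\tau$. Their approximation bound decreases with the width, down to a term that measures the information removed by normalization. Their estimation bound requires bounded weights. The two are joined by their Prop 4.6, which states that the approximating networks have norms independent of the width.

This leaves open how the norms must depend on the window, and what a given norm budget can achieve. When prices drift, their information-loss term is $O(1/\tau)$, so one might hope for a small approximation error that is uniform over long windows.

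We prove that, for fixed norm bounds, the approximation error instead converges to that of a forecaster who ignores the data. Normalization divides each return by the range of the window, which grows with $\tau$. The network must amplify what is left, and it can amplify an input at lag $j$ by a factor of order at most $B_W^j$. The candles that matter most are the ones it has least time to amplify.

Finding the rate takes more than this observation. Normalization uses the extremes of the whole window, so every old input depends on the newest prices. A network with $B_W>1$ can magnify this dependence exponentially. We quantify this indirect source of information. It does not affect the rate without drift, and it determines the rate with drift when $B_W\ge1$.

Our contributions are as follows. All concern the stationary VAR-BB model and cross-entropy loss.

- For predictable driftless returns, we give matching upper and lower bounds for every VAR order and every $B_W$. There is a phase transition at $\rho B_W=1$ (Thm 4.7).
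- For drifting prices, we give upper bounds with a transition at $B_W=1$. They are attained when a covariance $\kappa$ is nonzero, and the constant is exact for $B_W>1$ (Thm 4.9).
- For predictable returns, we find the readout norm needed to avoid collapse when the other bounds are fixed. It has order $\sqrt\tau$ without drift and $\tau$ with drift (Cor 4.11).
- For predictable returns with drift, we show that minimizing cross-entropy asymptotically loses all classification skill, even though the class retains all of it (Cor 4.12).

## 2 Related Work

### 2.1 Approximation Limits of RNNs

Jiao et al. (2024) prove approximation and regression rates for deep ReLU RNNs. On the negative side, the curse of memory limits stable approximation of targets whose memory decays slowly (Li et al., 2021; Wang et al., 2024). Song (2026) gives a forecast-risk lower bound of this type in terms of a contraction margin. Our obstruction requires neither long memory nor contraction: the Bayes rule depends on $p+1$ raw candles, and $B_W$ is arbitrary.

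The sensitivity recursion we start from is standard (Miller & Hardt, 2019; Chen et al., 2020). Our constructions combine the shift register of Anonymous (2027) with amplification along a feedforward chain, as in Ganguli et al. (2008).

### 2.2 Normalization of Time Series

Per-window normalization is widely used (Kim et al., 2022). Chen et al. (2026) compare its variants empirically on price bars, and Vilhes et al. (2026) compare causal and whole-window statistics. The closest theoretical work we know is Ennadir et al. (2026). They bound the sensitivity of a Transformer by its weight norms divided by the normalizing range. That factor also appears here. Their result does not concern prediction risk or the information carried by the normalizing statistics.

### 2.3 Collapse of Financial Forecasts

Andreoletti (2026) and Wan et al. (2026) study flat forecasts in connection with weak predictability. Here predictability is fixed and may be strong. Convex surrogates are known to select poor classifiers from restricted classes on worst-case distributions (Ben-David et al., 2012). We show that ordinary preprocessing produces this failure on Gaussian data.

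## 3 Preliminary

**Problem Settings.** Let $X_t=(O_t,H_t,L_t,C_t)$ be log prices and $r_t=C_t-C_{t-1}$. The window consists of times $-\tau+1,\dots,0$, and the label is $Y=\mathbf 1\{r_1\ge0\}$. Put
$$q=\mathbb P(Y=1),\qquad \nu=q(1-q),\qquad a_0=\log\frac q{1-q}.$$

**Normalized Input.** Let $\overline H$ and $\underline L$ be the highest high and lowest low in the window, and let $d=\overline H-\underline L$. The inputs are $\widetilde X_t=(X_t-\underline L)/d\in[0,1]^4$.

**Data-Generating Process.** The vector $\boldsymbol r_t=(O_t-C_{t-1},\,C_t-O_t)^\top$ follows a VAR, written in reduced form as
$$\boldsymbol r_t-\bar{\boldsymbol r}=\sum_{i=1}^p\Phi_i(\boldsymbol r_{t-i}-\bar{\boldsymbol r})+\boldsymbol\varepsilon_t,\qquad \boldsymbol\varepsilon_t\ \text{i.i.d. } N(0,\Sigma).$$
The high and low are the extremes of $O_t+u(C_t-O_t)+\sigma_b\beta_t(u)$ over $u\in[0,1]$. The $\beta_t$ are i.i.d. standard Brownian bridges, independent of the returns.

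Write $\mathcal H_t=\sigma(\boldsymbol r_s,\beta_s:s\le t)$, $R_t=(\boldsymbol r_t,\dots,\boldsymbol r_{t-p+1})$ and $S_t=R_t-\mathbb ER_t$. The drift is $\mu=\mathbb Er_t$ and the long-run variance is $\omega^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(r_0,r_k)$. The range $d$ has order
$$D_\tau=\sqrt\tau\ \text{ if }\mu=0,\qquad D_\tau=\tau\ \text{ if }\mu\ne0.$$

**RNN Class.** A network computes
$$h_t=\operatorname{ReLU}(Wh_{t-1}+U\widetilde X_t+b_h),\qquad h_{-\tau}=0,\qquad f=v^\top h_0+b_o.$$
The class $\mathcal F$ contains the networks **of all widths** with
$$\|W\|_{\rm op}\le B_W,\quad \|U\|_{\rm op}\le B_U,\quad |v|\le B_v,\quad |b_h|\le B_h,\quad |b_o|\le B_o.$$
These are the constraints in Assumption 4.1 of Anonymous (2027). We abbreviate $B=B_W$ and $K=B_UB_v$.

**Notation.** We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|_s$ for the $L^s$ norm. The relations $\lesssim$ and $\asymp$ hold for large $\tau$. Their constants, and the positive constants $c,c_1,c_2$, may depend on the model and, unless stated otherwise, on the norm bounds.

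## 4 Sharp Risk of Norm-Bounded RNNs on VAR-BB

### 4.1 Advantage and Learning Settings

**Assumption 4.1.** *The VAR is stable and stationary, and $\Sigma$ is positive definite.*

**Assumption 4.2.** *The bounds $B_W,B_U,B_v,B_h$ are positive, $B_o\ge|a_0|$, and none depends on $\tau$.*

Both assumptions apply throughout, except that Cor 4.11 lets $B_v$ vary.

Let $\mathcal L(f)=\mathbb E[\log(1+e^f)-Yf]$ be the binary cross-entropy (BCE) risk. The best constant score is $a_0$. Define the *advantage* by
$$G(f)=\mathcal L(a_0)-\mathcal L(f),\qquad G_\tau=\sup_{f\in\mathcal F}G(f).$$
The full-history Bayes predictor has advantage $G^*=I(Y;\mathcal H_0)$, the mutual information between label and past. Hence
$$\epsilon_{\rm app}=G^*-G_\tau .$$
An upper bound on $G_\tau$ is therefore a lower bound on the excess risk of every learner with values in $\mathcal F$, at every sample size.

Let $A$ be the companion matrix of the VAR. Then
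$$\mathbb E[r_1\mid\mathcal H_{-j}]=\mu+w_j^\top S_{-j},\qquad w_j=(A^\top)^{j+1}(1,1,0,\dots,0)^\top .$$
We call the returns *predictable* if $w_0\ne0$, which is equivalent to $G^*>0$.

**Def 4.3 (Persistence).** *If $w_j$ is eventually zero, set $\rho=0$. Otherwise, $\rho\in(0,1)$ and the integer $\ell\ge0$ are defined by $|w_j|\asymp j^\ell\rho^j$ as $j\to\infty$.*

The Jordan form shows that these numbers exist; see (7). For generic coefficients, $\rho$ is the spectral radius of $A$ and $\ell=0$.

### 4.2 Information and Amplification

A network can have large gain on old inputs, so we grant it everything those inputs could reveal. For $0\le j<\tau$, define
$$\mathcal G_j=\mathcal H_{-j}\vee\sigma(\overline H-C_{-j},\ \underline L-C_{-j}),\qquad I_j=I(Y;\mathcal G_j).$$
These $\sigma$-fields decrease in $j$. Every normalized input at lag $j$ or more is $\mathcal G_j$-measurable.

**Lemma 4.4.** *Let $\Lambda_j=\sum_{i<j}B^i\sqrt{j-i}$. For any $0=j_0<\dots<j_n=J<\tau$,*
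$$G_\tau\le I_J+\frac{cK}{D_\tau}\sum_{k<n}\Lambda_{j_{k+1}}\sqrt{I_{j_k}}\tag{1}$$
*for large $\tau$, where $c$ depends only on the data-generating process.*

The matching networks are linear filters. For a polynomial $P$, let $\|P\|$ be the Euclidean norm of its coefficients.

**Lemma 4.5.** *For $k=1,\dots,N$, let $P_k,Q_k$ be real polynomials of degree at most $n<\tau/2$. Let $x^k$ be the normalized open or close sequence, and let $\theta_k\in[0,1]$. Put*
$$T=\sum_{k}\sum_jg_{kj}(x^k_{-j}-\theta_k),\qquad \sum_jg_{kj}z^j=P_k(Bz)Q_k(Bz),$$
*and call $\sum_k\|P_k\|\|Q_k\|$ the cost of $T$. If the cost is at most $K_0=\frac12B_v\min\{B_U,B_h\}$ and $|b|\le B_o$, then $b+T$ is computed by a network in $\mathcal F$ of width $4N(2n+1)$.*

Both lemmas are proved in Appendix B.1. The factorization lets a filter use gain of order $B^j$ at many lags at once, which is needed at the two critical points below.

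### 4.3 Approximation Error without Drift

Without drift, a recent candle rarely sets an extreme of the window. The extremes then reveal little about the label.

**Lemma 4.6.** *If $\mu=0$, then $I_j\lesssim|w_j|^2+\tau^{-1/2}$ uniformly for $0\le j\le\tau^{1/6}$.*

**Thm 4.7 (Driftless Prices).** *Suppose $\mu=0$ and the returns are predictable. Then*
$$G_\tau\asymp\begin{cases}\tau^{-1/2},&\rho B_W<1,\\[2pt] \tau^{-1/2}(\log\tau)^{\ell+1},&\rho B_W=1,\\[2pt] \tau^{-\alpha}(\log\tau)^{2\ell(1-\alpha)},&\rho B_W>1,\end{cases}\tag{2}$$
*where, in the last case, $\alpha=\log(1/\rho)/\log(B_W/\rho)<1/2$. Width $O(\log\tau)$ suffices to attain each rate.*

The proofs are in Appendix B.2. Waiting one step multiplies the available gain by $B_W$ and the predictive value of a return by $\rho$. Waiting pays when $\rho B_W>1$. A rate-optimal network then forecasts from the returns at a lag $J$ with $B_W^J\asymp\sqrt\tau\,|w_J|$.

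### 4.4 Approximation Error with Drift

Suppose $\mu>0$. For $\mu<0$, apply the following definitions to the negated log prices. The window maximum is now set by a recent candle, so
$$1-\widetilde C_{-j}=(\overline H-C_{-j})/d$$
reveals approximately the sum of the last $j$ returns. Let $M=\sup_{t\le0}H_t-C_0$ be the drawdown from the all-time high, and define
$$N_j=M+C_0-C_{-j},\qquad \kappa_j=\operatorname{Cov}(Y,N_j),\qquad\kappa=\lim_{j\to\infty}\kappa_j .$$
Thus $\kappa$ is the covariance between the label and the running maximum, measured from the remote past.

**Lemma 4.8.** *If $\mu\ne0$, then as $j\to\infty$, uniformly over $\tau\ge2j$,*
$$I_j=\frac{\kappa^2+o(1)}{2\nu\omega^2j}.\tag{3}$$

The information decays like $1/j$, although the returns mix geometrically.

**Thm 4.9 (Drifting Prices).** *Suppose $\mu\neq0$ and $\kappa\ne0$. Then $G_\tau\asymp\tau^{-1}$ if $B_W<1$, and $G_\tau\asymp\tau^{-1/2}$ if $B_W=1$. If $B_W>1$, then*
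$$G_\tau=\Big(\frac{\kappa^2}{2\nu\omega^2}+o(1)\Big)\frac{\log B_W}{\log\tau}.\tag{4}$$
*The value in (4) is attained by an affine function of the single input $\widetilde C_{-J}$, where $J=\lceil\log\tau/\log B_W\rceil$. All three upper bounds also hold when $\kappa=0$.*

The condition on $\kappa$ holds, for example, in momentum models.

**Prop 4.10.** *Suppose $\mu\ne0$. If the entries of $\operatorname{Cov}(r_1,\boldsymbol r_{-i})$, $i\ge0$, are all nonnegative and not all zero, then $\kappa>0$.*

The proofs are in Appendix B.3.

### 4.5 Excess Risk and Statistical Tradeoffs

**Cor 4.11 (Necessary Gain).** *Suppose the returns are predictable. Let $B_v$ depend on $\tau$, with the other bounds fixed. Then $\epsilon_{\rm app}\to G^*$ if and only if $B_v=o(D_\tau)$.*

**Cor 4.12 (Classification).** *Suppose $\mu\ne0$ and the returns are predictable.*

1. *The infimum of the 0–1 risk over $\mathcal F$ converges to the full-history Bayes 0–1 risk.*
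2. *If $f_\tau\in\mathcal F$ and $\mathcal L(f_\tau)\le\inf_{\mathcal F}\mathcal L+o(1)$, then $f_\tau\to a_0$ in probability. Its 0–1 risk converges to $\min\{q,1-q\}$, which is strictly larger than the Bayes risk.*

The proofs are in Appendix B.4. We note three consequences.

**Available History.** Under either theorem, $G_\tau$ is positive for large $\tau$ and tends to zero. The best window is therefore finite, even with unlimited data and width.

**Network Capacity.** The estimation bound in Thm 4.12 of Anonymous (2027), with blocks longer than $\tau$, is at least of order $K\sqrt{\tau/n}$ for $n$ samples. For fixed $B_W$, the proof of Cor 4.11 shows that an advantage bounded away from zero requires $K\gtrsim D_\tau$. Their bound can then vanish only if $n\gg\tau^2$ without drift, or $n\gg\tau^3$ with drift. This limits that bound; it is not a lower bound on sample complexity.

**Persistence.** In their analysis, persistence is a cost because it reduces the effective sample size. In (2) it is a benefit: once $\rho B_W>1$, a larger $\rho$ improves the approximation exponent.

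## 5 An Example

Take $p=1$, $\Phi_1=\frac12I$ and $\Sigma$ diagonal. Then $\rho=1/2$ and $\ell=0$. Without drift, consecutive returns have correlation $1/2$, and the Bayes classifier is correct with probability $2/3$. With drift, Prop 4.10 applies. Writing $\gamma=\kappa^2\log2/(2\nu\omega^2)$, the theorems give the following values of $G_\tau$.

| $B_W$ | $\mu=0$ | $\mu\neq0$ |
|---|---|---|
| $1/2$ | $\asymp\tau^{-1/2}$ | $\asymp\tau^{-1}$ |
| $1$ | $\asymp\tau^{-1/2}$ | $\asymp\tau^{-1/2}$ |
| $2$ | $\asymp\tau^{-1/2}\log\tau$ | $\sim\gamma/\log\tau$ |
| $4$ | $\asymp\tau^{-1/3}$ | $\sim2\gamma/\log\tau$ |
| $8$ | $\asymp\tau^{-1/4}$ | $\sim3\gamma/\log\tau$ |

Drift hurts contractive networks because it enlarges the range. It helps expansive networks because it carries recent information into old inputs.

## 6 Conclusion

In the VAR-BB model, a fixed norm budget cannot offset min-max normalization over a growing window. The rate of collapse is set by drift, persistence and the recurrent norm, and no amount of width changes it. The upper bounds on $G_\tau$ use only the sensitivity inequality (8), so they also hold for tanh and every other 1-Lipschitz activation.

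The results are asymptotic in $\tau$ for a fixed process, and they concern population risk rather than training dynamics. We have not determined the exact rates when $\mu\neq0$ and $\kappa=0$, or the crossover when $\mu$ shrinks with $\tau$.

## A Properties of the VAR-BB Model

Negating log prices maps $Y$ to $1-Y$ almost surely, and maps $\widetilde X$ to $1-\widetilde X$ with high and low exchanged. Our upper bounds use only (8), and our lower bounds use only the filters of Lemma 4.5. Both are preserved by this map together with $f\mapsto-f$. We therefore assume $\mu\ge0$.

We use four standard facts.

**(P1)** The autocovariances decay geometrically, and the spectral density matrix is continuous and positive definite. Hence $\operatorname{Var}(\sum_tu_t^\top\boldsymbol r_t)\asymp\sum_t|u_t|^2$. In particular, $\Gamma=\operatorname{Cov}(S_0)$ is positive definite. Also $\omega^2>0$ and $\operatorname{Var}(C_n-C_0)=\omega^2n+O(1)$.

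**(P2)** A stable stationary VAR with nondegenerate Gaussian innovations is geometrically $\beta$-mixing (Mokkadem, 1988). Thus the joint law of $(\boldsymbol r_t,\beta_t)_{t\le0}$ and $(\boldsymbol r_t,\beta_t)_{t\ge k}$ is within $O(e^{-ck})$ of the product law in total variation. By the covariance inequality of Davydov (1968), functions $V,V'$ of the two blocks satisfy $|\operatorname{Cov}(V,V')|\lesssim e^{-ck}\|V\|_4\|V'\|_4$, with a smaller $c$.

**(P3)** Let $\zeta_t$ be the largest distance from $C_{t-1}$ to a coordinate of $X_t$. It is stationary and sub-Gaussian, since $\zeta_t\le\sqrt2|\boldsymbol r_t|+\sigma_b\sup|\beta_t|$.

**(P4)** For a linear form $T$ in the returns, Gaussian regression on $r_1$ gives $\operatorname{Cov}(Y,T)=c_Y\operatorname{Cov}(r_1,T)$, where $c_Y=\operatorname{Cov}(Y,r_1)/\operatorname{Var}(r_1)>0$.

**Lemma A.1 (Range).** *Fix $s\ge1$. Then $\|1/d\|_s\lesssim1/D_\tau$ and $\mathbb Ed\lesssim D_\tau$. If $\mu>0$, then also $\|d-\mu\tau\|_s\lesssim\sqrt\tau$, and for $k,x\ge0$,*
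$$\mathbb P\Big(\sup_{t\le-k}H_t-C_0\ge x\Big)+\mathbb P\Big(C_0-\inf_{t\ge k}L_t\ge x\Big)\lesssim e^{-c(k+x)}.\tag{5}$$

*Proof.* Fix an integer $N>s$. Take $N$ disjoint blocks of $\lfloor(\tau-1)/N\rfloor$ consecutive returns between closes in the window. Each block sum is at most $d$ in absolute value. By (P1), their covariance matrix is at least $c\tau I$. Bounding their joint density gives $\mathbb P(d\le x\sqrt\tau)\lesssim x^N$. So $\|1/d\|_s\lesssim\tau^{-1/2}$ for every $\mu$.

Let $\mu=0$. Since $\operatorname{Var}(C_t-C_{t'})\lesssim|t-t'|$, the Sudakov–Fernique comparison with a Gaussian random walk gives $\mathbb E\max_{0\le t\le n}\pm(C_t-C_0)\lesssim\sqrt n$. Also $\mathbb E\max_{1\le t\le n}\zeta_t\lesssim\sqrt n$. Hence $\mathbb Ed\lesssim\sqrt\tau$.

Let $\mu>0$. By (P1) and (P3), each of $H_{-i}-C_0$ and $C_0-L_i$ is at least $x$ with probability
$$\lesssim\exp\{-c_1(x+(i+1)\mu)^2/(i+1)\}\lesssim e^{-c(i+x)}.$$
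Summing over $i\ge k$ proves (5). Now write
$$d=(\overline H-C_0)+(C_0-C_{-\tau+1})+(C_{-\tau+1}-\underline L).$$
The outer terms are nonnegative and have bounded moments by (5). So $\|d-\mu\tau\|_s\lesssim\sqrt\tau$ and $\mathbb P(d<\mu\tau/2)\lesssim e^{-c\tau}$. On the latter event, use Cauchy–Schwarz and the bound on $\|1/d\|_{2s}$ from the first paragraph. This gives $\|1/d\|_s\lesssim1/\tau$. □

By (5), $M$ has all moments when $\mu>0$. The limit $\kappa$ then exists by (P1) and (P4).

The next proof bounds a record probability by an increment of the expected maximum. This idea is used by Aurzada et al. (2018). We need a weighted version that includes highs and lows.

**Lemma A.2 (Records).** *Let $\mu=0$. Let $E$ be the event that candle $0$ has a higher high, or a lower low, than all of the previous $n$ candles. Then*
$$\mathbb E[(1+|S_0|)\mathbf 1_E]\lesssim n^{-1/2}.\tag{6}$$

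*Proof.* We treat highs; lows follow by negation. Let $\Delta=\max_{0\le i\le n}(C_{-i}-C_0)$. Regress $C_{-i}-C_0=b_i^\top S_0+\xi_i$. The $b_i$ are bounded by (P1). So $\Delta'=\max_{0\le i\le n}\xi_i$ is independent of $(S_0,\beta_0)$, and $|\Delta-\Delta'|\lesssim|S_0|$.

A new high forces $\Delta\le H_0-C_0$, and hence $\Delta'\lesssim1+|S_0|+\sup|\beta_0|$. By conditioning on $(S_0,\beta_0)$, it suffices to prove
$$\mathbb P(\Delta'\le x)\lesssim x/\sqrt n\qquad(x\ge1).$$

Let $m_n=\mathbb E\max_{0\le t\le n}(C_t-C_0)\lesssim\sqrt n$. By stationarity,
$$m_{n+1}-m_n=\mathbb E\Big(C_1-\max_{0\le i\le n}C_{-i}\Big)_+,$$
which is nonincreasing in $n$. Therefore
$$\mathbb E(C_k-C_0-\Delta)_+\le m_{n+k}-m_n\le km_n/n\lesssim k/\sqrt n .$$
Given $\mathcal H_0$, the variable $C_k-C_0$ is Gaussian with mean $O(|S_0|)$ and variance $\omega^2k+O(1)$. Take $k=\lceil c_1x^2\rceil$ with $c_1$ large. On $\{\Delta'\le x,\ |S_0|\le1\}$, the conditional mean of $(C_k-C_0-\Delta)_+$ is then at least $x$. Thus
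$$x\,\mathbb P(\Delta'\le x)\,\mathbb P(|S_0|\le1)\lesssim x^2/\sqrt n.\qquad\square$$

Finally, suppose $w_j$ is not eventually zero, and decompose $w_0$ into generalized eigenvectors of $A^\top$. Let $\rho$ be the largest modulus that occurs. Let $\ell$ be the highest power of $j$ accompanying that modulus in $(A^\top)^jw_0$. Then
$$w_j=j^\ell\rho^j(u_j+o(1)),\qquad u_j=\sum_k\chi_k^je_k,\tag{7}$$
where $|\chi_k|=1$ and the $e_k$ are eigenvectors for the distinct eigenvalues $\rho\chi_k$. The $u_j$ are real by conjugate symmetry. Linear independence of the $e_k$ gives $|u_j|\asymp1$.

## B Proofs of Section 4

Write $\eta_j=\mathbb E[Y\mid\mathcal G_j]$. Then $I_j=\mathbb E\operatorname{kl}(\eta_j\|q)$, where $\operatorname{kl}$ is the Bernoulli relative entropy. Pinsker's inequality and the $\chi^2$ bound give
$$2\|\eta_j-q\|_2^2\le I_j\le\|\eta_j-q\|_2^2/\nu .$$

### B.1 Proofs of Lemmas 4.4 and 4.5

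*Proof of Lemma 4.4.* ReLU is 1-Lipschitz, so every $f\in\mathcal F$ satisfies
$$|f(x)-f(x')|\le K\sum_{i<\tau}B^i|x_{-i}-x'_{-i}|\tag{8}$$
for all real input sequences.

Let $f_j=\mathbb E[f\mid\mathcal G_j]$, so that $f_0=f$. For each $i<j$, replace all four coordinates of $\widetilde X_{-i}$ by
$$\big(C_{-j}+(j-i)\mu-\underline L\big)/d .$$
The resulting output is $\mathcal G_j$-measurable. Before division by $d$, the change at lag $i$ has $L^4$ norm $O(\sqrt{j-i})$, by (P1) and (P3). Since $f_j$ is the best $\mathcal G_j$-measurable approximation in $L^2$, inequality (8), Hölder's inequality and Lemma A.1 give
$$\|f-f_j\|_2\le cK\Lambda_j/D_\tau.\tag{9}$$

Jensen's inequality gives $\mathbb E\log(1+e^f)\ge\mathbb E\log(1+e^{f_J})$. No $\mathcal G_J$-measurable score has advantage above $I_J$. Hence
$$G(f)\le I_J+\mathbb E[(f-f_J)Y].$$
Each difference $f_{j_k}-f_{j_{k+1}}$ is centered and $\mathcal G_{j_k}$-measurable, so
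$$\mathbb E[(f-f_J)Y]=\sum_{k<n}\mathbb E[(f_{j_k}-f_{j_{k+1}})(\eta_{j_k}-q)]\le\sum_{k<n}\|f-f_{j_{k+1}}\|_2\sqrt{I_{j_k}/2}.$$
Now apply (9). □

*Proof of Lemma 4.5.* First take one pair $P,Q$, where $Q$ has nonnegative coefficients, and a nonnegative scalar input $x_t$. Write $P[i]$ and $Q[i]$ for the coefficients, taken to be zero outside $0,\dots,n$. Use units $i=0,\dots,2n$ with
$$h_t(i)=Bh_{t-1}(i-1)+Q[n-i]\,x_t,\qquad h_t(-1)=0.$$
All terms are nonnegative, so ReLU acts as the identity. The recurrent matrix has norm at most $B$, and
$$\sum_{i=0}^nP[i]\,h_0(n+i)=\sum_jB^j\sum_iP[i]\,Q[j-i]\,x_{-j}.$$

In general, split $Q_k=Q_k^+-Q_k^-$ coefficientwise. For each sign, use one chain driven by $x^k$ and one driven through the bias by the constant $\theta_k$. Read the four chains with weights $\pm P_k$. The full recurrent matrix is block diagonal, with norm at most $B$.

Let $s_k=\|P_k\|\|Q_k\|$, $s=\sum_ks_k$ and $b_*=\min\{B_U,B_h\}$. Rescale each pair, keeping its product fixed, so that $\|Q_k\|^2=b_*^2s_k/s$. Then $\|U\|_{\rm op}\le b_*$ and $|b_h|\le b_*$, while
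$$|v|^2=4\sum_k\|P_k\|^2=4s^2/b_*^2\le B_v^2.\qquad\square$$

The constructions below use two more facts. First, Taylor's theorem gives
$$G(a_0+T)\ge\mathbb E[T(Y-q)]-\tfrac18\mathbb ET^2,\tag{10}$$
$$G(a_0+T)=\mathbb E[T(Y-q)]-\tfrac\nu2\mathbb ET^2+O(\mathbb E|T|^3).\tag{11}$$
Second, the polynomial $\Pi_n(z)=n^{-1/2}\sum_{i<n}z^i$ has norm one, and
$$\Pi_n(z)^2=\sum_jF_jz^j,\qquad F_j=\big(1-|j-n+1|/n\big)_+,\qquad\sum_jF_j=n.\tag{12}$$

### B.2 Proofs of Lemma 4.6 and Thm 4.7

Here $q=1/2$ and $a_0=0$.

*Proof of Lemma 4.6.* Put $\delta_k=\mathbb E[Y\mid\mathcal H_{-k}]-\frac12$. Given $\mathcal H_{-k}$, the return $r_1$ is Gaussian with mean $w_k^\top S_{-k}$ and variance bounded below. Thus $|\delta_k|\lesssim|w_k||S_{-k}|$.

Write $\eta_j-\frac12$ as a measurable function, bounded by one, of the history up to time $-j$ and of $(\overline H-C_{-j},\underline L-C_{-j})$. For $0\le k\le j$, let $g_k$ be the same function with the extremes computed from candles $-\tau+1,\dots,-k$ only. Then $g_0=\eta_j-\frac12$, and $g_k$ is $\mathcal H_{-k}$-measurable. Therefore
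$$\|g_0\|_2^2=\mathbb E[g_0(Y-\tfrac12)]=\sum_{k<j}\mathbb E[(g_k-g_{k+1})\delta_k]+\mathbb E[g_j\delta_j].$$

We have $g_k=g_{k+1}$ unless candle $-k$ sets a new extreme. By (6), the sum over $k$ is $\lesssim\tau^{-1/2}\sum_k|w_k|\lesssim\tau^{-1/2}$. Also by (6), $\mathbb P(g_j\ne g_0)\lesssim j\tau^{-1/2}\le\tau^{-1/3}$. So
$$|\mathbb E[g_j\delta_j]|\le\|g_0\|_2\|\delta_j\|_2+\|g_j-g_0\|_{4/3}\|\delta_j\|_4\lesssim|w_j|\big(\|g_0\|_2+\tau^{-1/4}\big).$$
Solving the resulting quadratic inequality gives $\|g_0\|_2^2\lesssim|w_j|^2+\tau^{-1/2}$. □

*Proof of Thm 4.7.* **Upper bounds.** The class grows with $B$. If $B\le1$, enlarge it to some $B>1$ with $\rho B<1$. We may thus assume $B>1$, so that $\Lambda_j\lesssim B^j$. For $J=O(\log\tau)$, apply (1) with $j_k=k$ and use Lemma 4.6:
$$G_\tau\lesssim|w_J|^2+\tau^{-1/2}+\tau^{-1/2}\sum_{j<J}B^j|w_j|+\tau^{-3/4}B^J .$$

- If $\rho B<1$, choose $J$ with $B^J\asymp\tau^{1/4}$. The sum is bounded and $|w_J|\lesssim B^{-J}$, so every term is $O(\tau^{-1/2})$.
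- If $\rho B=1$, choose $B^J\asymp\tau^{1/4}(\log\tau)^\ell$. Then $|w_J|\asymp\tau^{-1/4}$ and the sum is $O(J^{\ell+1})$. The total is $O(\tau^{-1/2}(\log\tau)^{\ell+1})$.
- If $\rho B>1$, choose $(B/\rho)^J\asymp\sqrt\tau(\log\tau)^\ell$. Then
$$|w_J|\asymp B^J\tau^{-1/2},\qquad|w_J|^2\asymp\tau^{-\alpha}(\log\tau)^{2\ell(1-\alpha)}\gg\tau^{-1/2}.\tag{13}$$
The sum is $O(B^J|w_J|)$, so every term is $O(|w_J|^2)$.

**Lower bounds.** Let $T$ be a linear form in the last $O(\log\tau)$ return vectors, with $\operatorname{Cov}(T,r_1)\ge0$. We first show that, for $\lambda>0$,
$$G(\lambda T/d)\ge\frac{c\lambda\operatorname{Cov}(T,r_1)}{\sqrt\tau}-\frac{c_1\lambda\|T\|_2\log^2\tau}{\tau}-\frac{c_2\lambda^2\|T\|_2^2}{\tau}.\tag{14}$$
Let $k=\lceil\log^2\tau\rceil$, and let $d'$ be the range of the window without its last $k$ candles. Then $0\le d-d'\le2\sum_{i<k}\zeta_{-i}$, so Lemma A.1 gives $\|1/d-1/d'\|_2\lesssim k/\tau$. Since $T$ is Gaussian, $\|T\|_4\lesssim\|T\|_2$. By (P2) and (P4),
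$$\mathbb E[(Y-\tfrac12)T/d]=c_Y\,\mathbb E[1/d']\operatorname{Cov}(T,r_1)+O(\|T\|_2k/\tau).$$
Moreover, $\mathbb E[1/d']\ge1/\mathbb Ed\gtrsim\tau^{-1/2}$ and $\mathbb E(T/d)^2\lesssim\|T\|_2^2/\tau$. Now (10) gives (14).

For a vector $u$, the variable $u^\top R_{-j}/d$ is a sum of two filters, applied to the normalized opens and closes. Their polynomials are $z^jQ_u^O(z)$ and $z^jQ_u^C(z)$, where $Q_u^O,Q_u^C$ have degree at most $p$ and are linear in $u$. Its cost is therefore $O(|u|B^{-j})$. Also,
$$\operatorname{Cov}(u^\top R_{-j},r_1)=u^\top\Gamma w_j,\qquad\|u^\top R_{-j}\|_2\lesssim|u|.$$

If $\rho B<1$, take $T=w_0^\top R_0$ and a constant $\lambda$ small enough for Lemma 4.5. Then (14) gives $G_\tau\gtrsim\tau^{-1/2}$.

If $\rho B>1$, take $J$ as in (13), $T=w_J^\top R_{-J}$ and $\lambda=\epsilon\sqrt\tau$. The cost is $O(\epsilon)$. By (14), the advantage is at least $(c\epsilon-O(\epsilon^2)-o(1))|w_J|^2$. A small fixed $\epsilon$ gives the claim.

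If $\rho B=1$, choose $n$ with $B^{2n}\asymp\tau^{1/8}$. Using (7) and (12), set
$$T=\sum_jF_jB^ju_j^\top R_{-j}.$$
The filter that $T/d$ applies to the closes is $\sum_k\Pi_n(\chi_kBz)^2Q^C_{e_k}(z)$, and similarly for the opens. Each summand has the form $P(Bz)Q(Bz)$ with complex polynomials of bounded norm. The total is real, and $\operatorname{Re}(PQ)=\operatorname{Re}P\operatorname{Re}Q-\operatorname{Im}P\operatorname{Im}Q$, with real and imaginary parts taken coefficientwise. Hence $T/d$ has cost $O(1)$. Furthermore,
$$\operatorname{Cov}(T,r_1)=\sum_jF_jB^ju_j^\top\Gamma w_j\gtrsim n^{\ell+1},\qquad\|T\|_2\lesssim\tau^{1/8}.$$
With a small constant $\lambda$, (14) gives $G_\tau\gtrsim\tau^{-1/2}(\log\tau)^{\ell+1}$.

Each construction uses a bounded number of polynomials of degree $O(\log\tau)$, which proves the claim about width. □

### B.3 Proofs of Lemma 4.8, Thm 4.9 and Prop 4.10

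*Proof of Lemma 4.8.* We reduce to a Gaussian channel with a weak signal and expand its likelihood ratio. Expansions of this kind are classical; see Guo et al. (2005).

**Step 1: continuity.** The conditional entropy of $Y$ given an observation is the infimum of the BCE risk over all scores. Clipping a score to $[-x,x]$ raises its loss by at most $e^{-x}$ and bounds the loss by $x+1$. So a change of $\delta$ in the joint law, in total variation, changes the conditional entropy by at most $(x+1)\delta+e^{-x}$. Taking $x=\log(1/\delta)$ shows that the change is $O(\sqrt\delta)$.

**Step 2: reduction.** Let $k=\lceil j^{1/10}\rceil$, and put
$$V=C_{-k}-C_{-j},\qquad M_k=\max_{-k<t\le0}H_t-C_{-k}.$$
By (5) and $\tau\ge2j$, outside an event of probability $O(e^{-ck})$ the window maximum occurs after time $-k$ and the window minimum occurs by time $-j$. By Step 1, we may replace $\mathcal G_j$ by $\mathcal H_{-j}\vee\sigma(V+M_k)$, with error $o(1/j)$.

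Let $\mathcal K=\sigma(\boldsymbol r_t,\beta_t:-k<t\le1)$. Gaussian regression and the Markov property give
$$V=\mathbb EV+V_1+V_2+s\xi .$$
Here $V_1$ is a linear form in $S_{-j}$, and $V_2$ is a centered linear form in $(\boldsymbol r_t)_{-k<t\le1}$. The variable $\xi$ is standard normal and independent of $\mathcal H_{-j}\vee\mathcal K$.

Let $u$ collect the coefficients of $V_1+V_2$. Geometric decay of covariances gives $\sum_{t\notin(-j,-k]}|\operatorname{Cov}(V,\boldsymbol r_t)|^2=O(1)$. By (P1),
$$|u|^2\lesssim\operatorname{Var}(V_1+V_2)=\operatorname{Cov}(V,V_1+V_2)\lesssim|u|.$$
Hence $V_1$ and $V_2$ have bounded variance, and $s^2=\omega^2j(1+o(1))$.

Set $\epsilon=1/s$ and $Z=M_k-\mathbb EM_k+V_2$. Given $\mathcal H_{-j}$, observing $V+M_k$ is equivalent to observing $\xi+\epsilon Z$. The pair $(Y,Z)$ is $\mathcal K$-measurable. By (P2) and Step 1, we may treat it as independent of $\mathcal H_{-j}$. Thus
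$$I_j=I(Y;\xi+\epsilon Z)+o(1/j).$$

The variable $Z$ is centered and has sub-Gaussian norm $O(k)$. By (5), $V+M_k-N_j\to0$ in $L^1$. By (P2), $\operatorname{Cov}(Y,V_1)\to0$. Therefore
$$\operatorname{Cov}(Y,Z)=\operatorname{Cov}(Y,V+M_k)-\operatorname{Cov}(Y,V_1)\to\kappa .$$

**Step 3: expansion.** Let $\varphi$ be the standard normal density, and define
$$\psi_0(z)=\mathbb Ee^{\epsilon Zz-\epsilon^2Z^2/2},\qquad\psi_1(z)=\mathbb E\big[(Y-q)e^{\epsilon Zz-\epsilon^2Z^2/2}\big].$$
The observation has density $\psi_0\varphi$, and the posterior probability of $Y=1$ is $q+\psi_1/\psi_0$. By Jensen's inequality, $\psi_0\ge e^{-\epsilon^2\mathbb EZ^2/2}\ge1/2$ for large $j$.

Taylor's theorem in $x$ gives
$$\|e^{xz-x^2/2}-1-xz\|_{L^3(\varphi)}\lesssim x^2e^{cx^2}.$$
Put $x=\epsilon Z$ and apply Minkowski's inequality. Since $\epsilon k\to0$, the averaged remainder is $O(\epsilon^2k^2)=o(\epsilon)$. So, in $L^3(\varphi)$,
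$$\psi_0=1+o(\epsilon),\qquad\psi_1=\epsilon\kappa z+o(\epsilon).$$
Finally, $\operatorname{kl}(q+x\|q)=x^2/(2\nu)+O(|x|^3)$ uniformly in $x$. By Hölder's inequality,
$$I(Y;\xi+\epsilon Z)=\frac1{2\nu}\int\frac{\psi_1^2}{\psi_0}\varphi+O\Big(\int|\psi_1|^3\varphi\Big)=\frac{\epsilon^2(\kappa^2+o(1))}{2\nu}.$$
No error bound above depends on $\tau\ge2j$. □

*Proof of Thm 4.9.* **Upper bounds.** Let $B<1$. Each coordinate of $1-\widetilde X_{-i}$ lies between $0$ and $(M+2\sum_{k\le i}\zeta_{-k})/d$. Its $L^2$ norm is therefore $O((i+1)/\tau)$. By (8), $f$ is within $O(1/\tau)$ in $L^2$ of its value on the all-ones input. That value is a constant, and so has advantage at most zero. The loss is 1-Lipschitz in the score, so $G_\tau\lesssim1/\tau$.

Let $B=1$. Then $\Lambda_j\le j^{3/2}$. Lemma 4.8 and $I_j\le\log2$ give $I_j\lesssim1/(j+1)$ for $j\le\tau/2$. Apply (1) with $j_k=2^k-1$ and $J\asymp\sqrt\tau$:
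$$G_\tau\lesssim\frac1J+\frac1\tau\sum_{k<n}2^{3k/2}2^{-k/2}\lesssim\frac1J+\frac J\tau\lesssim\tau^{-1/2}.$$

Let $B>1$. Apply (1) with a single step, choosing $J$ with $B^J\asymp\tau/\log^2\tau$. This gives $G_\tau\le I_J+O(\log^{-2}\tau)$. Since $J\sim\log\tau/\log B$, (3) gives the upper bound in (4).

**Lower bounds.** Put $T_j=\mathbb E\widetilde C_{-j}-\widetilde C_{-j}$, which has cost $B^{-j}$. By Lemma A.1,
$$\|1/d-1/(\mu\tau)\|_6\lesssim\tau^{-3/2},\qquad\|N_j\|_6\lesssim j+1,$$
and $\overline H-C_{-j}-N_j$ is exponentially small in $\tau$ in $L^6$. Hence, uniformly for $j<\tau$,
$$\Big\|T_j-\frac{N_j-\mathbb EN_j}{\mu\tau}\Big\|_3\lesssim(j+1)\tau^{-3/2}.\tag{15}$$
Also, $\|N_j-\mathbb EN_j\|_3\lesssim\sqrt{j+1}$ and $\operatorname{Var}(N_j)\sim\omega^2j$.

If $B<1$, fix $j$ with $\kappa_j\ne0$. Take $a_0+\lambda T_j$, where $\lambda$ is a small constant with the sign of $\kappa_j$. By (10) and (15), its advantage is at least $\lambda\kappa_j/(\mu\tau)-O(\tau^{-3/2})$.

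If $B=1$, take $n=\lfloor\epsilon\sqrt\tau\rfloor$ and $T=\sum_jF_jT_j$. By (12), $T$ has cost one, with $\theta=\sum_jF_j\mathbb E\widetilde C_{-j}/n\in[0,1]$. By (15),
$$\operatorname{Cov}(T,Y)=\frac{(\kappa+o(1))n}{\mu\tau}+O(n^2\tau^{-3/2}),\qquad\mathbb ET^2\lesssim\frac{n^3}{\tau^2}.$$
By (10), the score $a_0+\operatorname{sign}(\kappa)K_0T$ has advantage at least $\tau^{-1/2}(c\epsilon-c_1\epsilon^2-c_2\epsilon^3)$. Choose $\epsilon$ small.

If $B>1$, take $J=\lceil\log\tau/\log B\rceil$ and
$$T=\frac{\kappa\mu\tau}{\nu\omega^2J}\,T_J .$$
Its cost is $O(1/J)$, so $a_0+T\in\mathcal F$ for large $\tau$. By (15),
$$\operatorname{Cov}(T,Y)\sim\frac{\kappa^2}{\nu\omega^2J},\qquad\mathbb ET^2\sim\frac{\kappa^2}{\nu^2\omega^2J},\qquad\mathbb E|T|^3=O(J^{-3/2}).$$
Then (11) gives $G(a_0+T)\sim\kappa^2/(2\nu\omega^2J)$. □

*Proof of Prop 4.10.* Let $b=\sum_{i\ge0}\operatorname{Cov}(r_1,r_{-i})/\operatorname{Var}(r_1)$, which is positive. By (P4), $\kappa=\operatorname{Cov}(Y,M+br_1)$.

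Regress all past returns on $r_1$, and condition on the residuals and the bridges. These are independent of $r_1$. For $t\le0$, the variable $C_t-C_0+br_1$ is then affine in $r_1$, with slope
$$\sum_{s\le t}\operatorname{Cov}(r_1,r_s)/\operatorname{Var}(r_1)\ge0 .$$
The slope for $O_t$ is that for $C_{t-1}$ plus a nonnegative term. Slopes at points inside a candle are convex combinations of those for its open and close.

Taking the supremum shows that $M+br_1$ is nondecreasing in $r_1$. It tends to infinity with $r_1$, because $M\ge0$. Its conditional covariance with $\mathbf 1\{r_1\ge0\}$ is therefore strictly positive. The conditional mean of $Y$ is the constant $q$, so averaging gives $\kappa>0$. □

### B.4 Proofs of Cor 4.11 and Cor 4.12

When $\mu>0$, put
$$T^\circ=w_0^\top\big(\mu\tau R_0/d-\mathbb ER_0\big).$$
By Lemma A.1, $T^\circ\to w_0^\top S_0$ in $L^2$. A constant $g$ equals $g(x_0-0)-g(x_0-1)$, so it has cost $2|g|$. Hence $T^\circ$ has cost $O(\tau)$.

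*Proof of Cor 4.11.* Suppose $K=o(D_\tau)$. For each fixed $J$, (1) gives $\limsup_\tau G_\tau\le\limsup_\tau I_J$. The right side tends to zero as $J\to\infty$, by Lemma 4.6 or Lemma 4.8. Since $G_\tau\ge0$, we get $G_\tau\to0$.

Conversely, suppose $B_v\ge cD_\tau$ along a subsequence. If $\mu=0$, use the score $\epsilon\sqrt\tau\,w_0^\top R_0/d$. If $\mu>0$, use $a_0+\epsilon T^\circ$. For small fixed $\epsilon$, Lemma 4.5 places these scores in $\mathcal F$ along the subsequence. By (14) in the first case, and by (10) and (P4) in the second, the advantage is at least $c_1\epsilon-c_2\epsilon^2-o(1)$. So $G_\tau$ does not tend to zero. □

*Proof of Cor 4.12.* (1) For small enough $\lambda_\tau>0$, the score $\lambda_\tau(\mu+T^\circ)$ belongs to $\mathcal F$. The variable $\mu+T^\circ$ converges in probability to the Bayes score $\mu+w_0^\top S_0$, which has a density. The two classifiers therefore agree with probability tending to one.

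(2) Write $f=f_\tau$. Since $a_0\in\mathcal F$, we have $G(f)\ge-o(1)$. Let $J\to\infty$ slowly enough that $\Lambda_J/\tau\to0$ and $2J\le\tau$. By (9), $\|f-f_J\|_2\to0$, so $G(f_J)\ge-o(1)$. On the other hand,
$$G(f_J)=I_J-\mathbb E\operatorname{kl}\big(\eta_J\,\big\|\,(1+e^{-f_J})^{-1}\big),$$
and $I_J\to0$ by Lemma 4.8. Pinsker's inequality now shows that both $\eta_J-q$ and $\eta_J-(1+e^{-f_J})^{-1}$ tend to zero in $L^2$. Thus $f\to a_0$ in probability.

Since $\mu\ne0$, we have $a_0\ne0$, and the 0–1 risk converges to $\min\{q,1-q\}$. The Bayes score is a nondegenerate Gaussian and takes both signs with positive probability. The Bayes risk is therefore strictly smaller. □
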